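# The speed of convergence of the Bregman statistic in relational models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a relational model for Poisson intensities without the overall effect, the intensities cannot all grow at the same rate. The Bregman (likelihood ratio) statistic is asymptotically chi-squared once the smallest intensity $m$ tends to infinity. This paper asks how the other intensities affect the error of that approximation. Their effect is not monotone: moderately larger cells smooth out the discreteness of the smallest one, but much larger cells do not. For intensities $(a,b,ab)$ with $b\ge a^{1+\delta}$, the Kolmogorov distance has exact order $a^{-1}+a^{-1/2}\exp(-2\pi^2a^2/b)$. Increasing $b$ beyond $4\pi^2a^2/\log a$ therefore makes the approximation worse. Below this threshold the Bartlett correction is effective, although the data are discrete and there is only one degree of freedom. The result follows from a theorem on all models with one degree of freedom. For Aitchison–Silvey independence of three or more features, the error has exact order $1/m$ throughout the model. The correction reduces it to $O(m^{-5/4+\delta})$ for three features, where $5/4$ is best possible, and to $O(m^{-2})$ for four or more.

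## 1 Introduction

A relational model for intensities (Klimova, Rudas and Dobra, 2012) describes independent Poisson counts $Y_1,\dots,Y_I$ whose expectations satisfy
$$\log\lambda=\mathbf A'\theta .$$
Here $\mathbf A$ is a $0$–$1$ matrix of full row rank without zero columns, and $K=\dim\mathrm{Ker}(\mathbf A)\ge1$. The model has the overall effect if the row space of $\mathbf A$ contains the vector of ones.

Without the overall effect, the model is not closed under scaling, and the ratios of its intensities cannot stay bounded as the intensities grow. For this reason, Klimova and Rudas (2016) studied goodness of fit assuming only that $m=\min_i\lambda_i\to\infty$. They obtained the limit $\chi^2_K$ for the likelihood ratio statistic, which they called the Bregman statistic, and examined the speed of convergence by simulation. Their setup raises a question that does not occur when there is a single sample size. *Is the accuracy of the test determined by the smallest intensity, and if not, does it help to make the other intensities larger?*

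Section 2 explains informally why the answer to the first part is no, and why the answer to the second is yes only up to a point. Section 3 defines the errors and summarizes the results for the simplest model. Section 4 bounds the error in an arbitrary relational model, with no restriction on the ratios of the intensities. Section 5 treats models with one degree of freedom and locates the threshold. Section 6 treats Aitchison–Silvey independence. The lemmas are proved in the Appendix.

The rest of this section relates the results to earlier work. For regular continuous data, the Bartlett correction reduces the error of the likelihood ratio test from $O(n^{-1})$ to $O(n^{-2})$ (Lawley, 1956; Barndorff-Nielsen and Hall, 1988). Its form for generalized linear models is due to Cordeiro (1983). For lattice data there is a further, discontinuous error. Esseen (1945) and Yarnold (1972) bounded the error of Pearson's statistic by $O(n^{-K/(K+1)})$, and Götze and Ulyanov (2003) obtained $O(n^{-1})$ for $K\ge5$. Ulyanov and Zubov (2009) improved Esseen's exponent for power divergence statistics. Frydenberg and Jensen (1989) pointed out that the discontinuous error can defeat the correction. In all these works the expected counts are proportional to one sample size.

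The closest result is that of Decrouez and Hall (2013), on sums of means of lattice samples of comparable sizes. There the discontinuous term of order $n^{-1/2}$ persists or vanishes according to the rationality of certain ratios. Parts (ii) and (iii) of Theorem 5.4 are analogues of this dichotomy for a nonlinear statistic. The other results concern counts of different orders of magnitude and need no arithmetic condition. A statistic that smooths its own lattice component also appears, in a different setting, in Zhang and Xia (2022).

The use of Poisson summation for convex bodies goes back to Hlawka (1950). The new device is a family of vector fields, built from logarithmic means, along which the Bregman statistic is exactly constant. Logarithmic means play a related role in the gradient structure of mass-action kinetics (Mielke, 2011).

## 2 On the meaning of the results

Rules of thumb for chi-squared tests look at the smallest expected count. With one degree of freedom, and with the other counts much larger, the test essentially compares the smallest count with the value predicted for it by the other cells.

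The count moves in steps of one, and its standard deviation is $\sqrt m$. If the prediction were a constant, the distribution function of the statistic would have jumps of order $m^{-1/2}$. But the prediction is random, with some standard deviation $\sigma$, and this noise blurs the steps. The first Fourier coefficient of a normal variable reduced modulo one has modulus $\exp(-2\pi^2\sigma^2)$, so jumps of order $m^{-1/2}$ should be damped by this factor. Making the other cells very large makes $\sigma$ small, and the jumps return.

The other cells are discrete too. A cell of intensity $\lambda$ has relative step $1/\lambda$ and relative noise $\lambda^{-1/2}$. It can thus be blurred by a cell whose intensity lies between $\lambda$ and $\lambda^2$, which may in turn be blurred by a larger one. Theorem 5.2 makes these two observations precise.

## 3 The error of the test

The Bregman divergence and statistic are
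$$\mathcal B(y,\mu)=\sum_i\Big\{y_i\log\frac{y_i}{\mu_i}-(y_i-\mu_i)\Big\},\qquad B=2\inf_\mu\mathcal B(Y,\mu),$$
where $\mu$ ranges over the model. For positive data $y$, the infimum is attained at the MLE, the only $\mu$ in the model with $\mathbf A\mu=\mathbf Ay$. A zero count has probability at most $I\exp(-m)$, so the value given to $B$ in that case is immaterial.

A cell on which all of $\mathrm{Ker}(\mathbf A)$ vanishes is fitted exactly and may be deleted. It is assumed that there is no such cell, and that $\lambda_1=m$.

Write $\Delta[\lambda]$ for the diagonal matrix with diagonal $\lambda$, and put
$$\mathbf H=\Delta[\lambda^{1/2}]\mathbf A'(\mathbf A\Delta[\lambda]\mathbf A')^{-1}\mathbf A\Delta[\lambda^{1/2}],\qquad \mathbf P=\mathbf I-\mathbf H,\qquad h_i=H_{ii}.$$
The projection $\mathbf H$ is the approximate covariance matrix of the standardized MLE. (Theorem 4.5 of Klimova and Rudas (2016) gives instead the value that $\mathbf H$ takes at equal intensities. The two differ in general, but the chi-squared limit is unaffected.) Cordeiro's Bartlett term can be written as
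$$\beta=\frac12\sum_i\frac{P_{ii}h_i}{\lambda_i}+\frac16\sum_{i,j}\frac{P_{ij}^3}{\sqrt{\lambda_i\lambda_j}}+\frac14\sum_{i,j}\frac{h_ih_jP_{ij}}{\sqrt{\lambda_i\lambda_j}}. \tag{1}$$
With $G_K$ denoting the $\chi^2_K$ distribution function, the errors before and after correction are
$$\mathrm{err}=\sup_x|\mathbb P(B\le x)-G_K(x)|,\qquad \mathrm{err}^*=\sup_x\Big|\mathbb P\Big(\frac{B}{1+\beta/K}\le x\Big)-G_K(x)\Big|.$$

The simplest example is the model used by Klimova and Rudas for the crab bait data. It has intensities $(a,b,ab)$, where $a\le b$, and $K=1$. Table 1, which follows from Theorem 5.4, shows what happens as $b$ increases.

| Second intensity | $\mathrm{err}$ | $\mathrm{err}^*$ |
|---|---|---|
| $b/a$ fixed and rational | $\asymp a^{-1/2}$ | $\asymp a^{-1/2}$ |
| $b/a$ fixed, irrational, not a Liouville number | $\asymp a^{-1}$ | $O(a^{-3/2+\delta})$ |
| $a^{1+\delta}\le b\le a^{2-\delta}$ | $\asymp a^{-1}$ | $O(a^{-3/2})$, and $O(a^{-2})$ if $b\ge a^{3/2+\delta}$ |
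| $b=\gamma a^2/\log a$ | $\asymp a^{-\min(1,\,1/2+2\pi^2/\gamma)}$ | $o(a^{-1})$ if and only if $\gamma<4\pi^2$ |
| $b\ge a^2$ | $\asymp a^{-1/2}$ | $\asymp a^{-1/2}$ |

*Table 1: Errors in the crab model as $a\to\infty$.*

Unless stated otherwise, estimates hold uniformly over all $\lambda$ in the model with $m$ large enough. Constants may depend on $\mathbf A$ and on the auxiliary numbers $\delta,\eta,N$. A quantity is *negligible* if it is $O(m^{-N})$ for every $N$.

## 4 Asymptotic expansion of the distribution function

Put $t=m^{-1/2}$, $\varepsilon_i=(m/\lambda_i)^{1/2}\le1$ and $z=\Delta[\lambda^{-1/2}](y-\lambda)$. Let $\mathcal U$ and $\mathcal R$ be the ranges of $\mathbf H$ and $\mathbf P$, and decompose $\xi\in\mathbb R^I$ as $\xi=u+r$ with $u\in\mathcal U$, $r\in\mathcal R$. The standard normal density, in any dimension, is $\varphi$.

A function on a fixed ball around the origin is *regular* if it and each of its derivatives are bounded uniformly in $\lambda$. For real $y>0$, let $\mu=\mu(y)$ be the MLE, and define
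$$f(y)=\prod_i\frac{\lambda_i^{y_i}\exp(-\lambda_i)}{\Gamma(y_i+1)},\qquad \ell_i=\int_0^1y_i^s\mu_i^{1-s}\,ds .$$
Thus $\ell_i$ is the logarithmic mean of the observed and the fitted value.

**Lemma 4.1.** There is a regular diffeomorphism $\Psi(x)=x+O(|x|^2)$, with regular inverse, such that the following hold in the coordinates $\xi$ defined by $z=t^{-1}\Psi(t\xi)$.

(i) $B=|r|^2$ and $2\mathcal B(y,\lambda)=|\xi|^2$.

(ii) $f(y)\,dy=\varphi(\xi)W(t\xi)\,d\xi$, where $W$ is regular and $W(0)=1+O(t^2)$.

(iii) $\ell_i/\lambda_i=1+\varepsilon_iR_i(t\xi)$, where $R_i$ is regular and $R_i(0)=0$.

(iv) For every $c$ in the row space of $\mathbf A$, the field $V_c=\sum_ic_i\ell_i\,\partial/\partial y_i$ satisfies $V_cB=0$.

Fix $0<\eta\le1/10$ and put $L=m^\eta$. Let $\chi(\xi)=\chi_0(|\xi|/\sqrt L)$, where $\chi_0$ is a fixed smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$, and for $k\in\mathbb Z^I$ put $\|k\|^2=\sum_i\lambda_ik_i^2$. Define
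$$F(\rho)=\mathbb P(B\le\rho^2),\qquad G^*(\rho)=G_K\Big(\frac{\rho^2}{1+\beta/K}\Big),\qquad F_k(\rho)=\int_{|r|\le\rho}\chi f\,\mathrm e(k'y)\,dy .$$

These functions will be averaged over intervals of length $1/S$, where $1\le S\le m^2$. Let $\psi$ be smooth and non-increasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$\bar F(\rho)=-\int_0^1F(\rho+s/S)\psi'(s)\,ds=\mathbb E\,\psi\big(S(\sqrt B-\rho)\big),$$
and define $\bar F_k$ and $\bar G^*$ by the same average.

**Lemma 4.2.** Uniformly in $\rho\ge1/S$, the difference $\bar F-\sum_k\bar F_k$ is negligible. Moreover, $|\bar F_k|\le CS^{N-1}\|k\|^{-N}$ for all $k\ne0$ and $N\ge1$.

The term $k=0$ behaves as if the data were continuous.

**Lemma 4.3.** One has $\beta\asymp1/m$ and, uniformly in $\rho$,
$$F_0(\rho)=G_K(\rho^2)-\frac\beta K\rho^2G_K'(\rho^2)+O(m^{-2})=G^*(\rho)+O(m^{-2}).$$

Most other terms are removed by the smoothing described in Section 2. Call $k\ne0$ *resonant* if
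$$\Big|\sum_ic_i\lambda_ik_i\Big|\le L\sum_i|c_i|\sqrt{\lambda_i}\,(1+|k_i|)\quad\text{for every $c$ in the row space of }\mathbf A. \tag{2}$$

**Lemma 4.4.** Let $k\neq0$ and $\rho\ge1/S$.

(i) If $k$ is not resonant, then $\bar F_k(\rho)$ is negligible, uniformly in $k$, $\rho$ and $S$.

(ii) If $k$ is resonant, then $|\bar F_k(\rho)|\le CL^{C_0}\|k\|^{-(K+1)/2}$, where $C_0$ depends only on $K$.

**Theorem 4.5.** In every relational model for intensities,

(i) $\mathrm{err}^*\le Cm^{-1/2}$ and $\mathrm{err}\asymp m^{-1}+\mathrm{err}^*$;

(ii) for $1\le S\le m^2$,
$$\mathrm{err}^*\le C\Big(\frac1S+L^{C_0}\sum_{k\text{ resonant},\ \|k\|\le SL}\|k\|^{-(K+1)/2}\Big).$$

*Proof.* One has $F(\rho)\le\bar F(\rho)\le F(\rho+1/S)$, while $G^*$ is uniformly Lipschitz and vanishes at $0$. Hence
$$\sup_{\rho\ge1/S}|\bar F-\bar G^*|\le\mathrm{err}^*\le\sup_{\rho\ge1/S}|\bar F-\bar G^*|+C/S. \tag{3}$$

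Take $S=\sqrt m$ and $N>I$ in Lemma 4.2. Since $\|k\|\ge\sqrt m\,|k|$, the terms with $k\ne0$ sum to $O(m^{-1/2})$. Lemma 4.3 and (3) give the first claim.

For $S=1$, the terms with $k\ne0$ have a negligible sum. By Lemma 4.3, $\bar F(1)$ then differs from the corresponding average of $G_K(\rho^2)$ by at least $c/m$. Thus $\mathrm{err}\ge c/m$. Together with $|\mathrm{err}-\mathrm{err}^*|\le C/m$, this proves (i).

For $X\ge1$, there are $O(X^I)$ vectors with $\|k\|\le X$. By Lemma 4.2 with $N$ large, the terms with $\|k\|>SL$ have a negligible sum. Only polynomially many terms remain, so Lemmas 4.3 and 4.4(i) give
$$\bar F-\bar G^*=\sum_{k\text{ resonant},\ \|k\|\le SL}\bar F_k+O(m^{-2}),\qquad\rho\ge1/S. \tag{4}$$
Non-resonant $k\neq0$ with $\|k\|\le SL$ may be added to this sum at will. Part (ii) follows from (3), (4) and Lemma 4.4(ii). ∎

In practice $\beta$ has to be estimated.

**Corollary 4.6.** Evaluating $\beta$ at the MLE changes $\mathrm{err}^*$ by $O(m^{-3/2+\delta})$, for every $\delta>0$.

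*Proof.* Outside an event of negligible probability, $\mu_i/\lambda_i=1+O(t\sqrt L)$ for all $i$. The matrix $\mathbf H$ evaluated at $\mu$ is the projection on $\Delta[(\mu/\lambda)^{1/2}]\,\mathcal U$, so it equals $\mathbf H+O(t\sqrt L)$. By (1), $\beta$ changes by $O(t^3\sqrt L)$. The claim follows because $xG_K'(x)$ is bounded and $\eta$ is arbitrary. ∎

## 5 Models with one degree of freedom

Let $\mathrm{Ker}(\mathbf A)$ be spanned by $d$, and order the cells so that $\lambda_1\le\dots\le\lambda_I$. The approximate variance of the fitted value of the smallest cell is
$$\sigma^2=mh_1=m\,\frac{\sum_{i\ge2}d_i^2/\lambda_i}{\sum_{i\ge1}d_i^2/\lambda_i}\asymp\frac{m^2}{\lambda_2}.$$
Identify $\mathcal R$ with the real line. Let $y_1(r)$ be the value of $y_1$ at $u=0$, with the orientation chosen to make it increasing.

**Lemma 5.1.** Fix $C_1$, and let $k=(j,0,\dots,0)$ with $j\ne0$ and $|j|\sigma\le C_1L$. Then, for $\rho\le\sqrt L/2$ and up to a negligible term,
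$$F_k(\rho)=\frac{\exp(-2\pi^2j^2\sigma^2)}{2\pi\mathrm i\,j\sqrt m}\Big\{\varphi(\rho)\big[\mathrm e(jy_1(\rho))-\mathrm e(jy_1(-\rho))\big]+O(m^{-1/5})\Big\}.$$
For larger $\rho$, $F_k$ changes negligibly. For $|r|\le3$,
$$y_1'(r)=\sqrt m\,(1+o(1)),\qquad y_1''(r)=O(1),\qquad y_1(r)+y_1(-r)=2m+r^2/3+o(1).$$

The next theorem involves the first cell after the smallest that is not blurred by its successor. For $0<\delta\le1/2$, let $\Lambda=\lambda_l$, where $l\ge2$ is the smallest index such that $l=I$ or $\lambda_{l+1}>\lambda_l^{2-\delta}$.

**Theorem 5.2.** Let $K=1$ and $\tau=m^{-1/2}\exp(-2\pi^2\sigma^2)$. Then
$$c\tau-Cm^{-2}\le\mathrm{err}^*\le C\big(\tau+m^{-2}+m^{1/2+\delta}/\Lambda\big).$$
In particular, if $\Lambda\ge m^{3/2+2\delta}$, then
$$\mathrm{err}\asymp m^{-1}+m^{-1/2}\exp(-2\pi^2\sigma^2),$$
and $\mathrm{err}^*=o(1/m)$ if and only if $4\pi^2\sigma^2-\log m\to\infty$.

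*Proof.* Take $\eta<\delta/5$ and $S=\min(m^2,\Lambda m^{-1/2-\delta})$. If $S<\sqrt m$, then $\lambda_2<m^{1+\delta}$, so $\tau$ is negligible and Theorem 4.5(i) suffices. Assume $S\ge\sqrt m$.

The vector with $c_i=1/d_i$, $c_j=-1/d_j$ and zeros elsewhere lies in the row space. Since $L=o(\sqrt m)$, condition (2) for this vector shows that a resonant $k$ satisfies
$$\lambda_j|k_j|\le C\big(\lambda_i|k_i|+L\sqrt{\lambda_i}\big)\qquad\text{whenever }k_j\ne0,\ i\ne j. \tag{5}$$

Let $k$ be resonant with $\|k\|\le SL$, and let $j$ be the last index with $k_j\ne0$. Suppose $j\ge2$. Taking $i=1$ in (5) gives $\lambda_j\le C\sqrt m\,SL<\Lambda$. Hence $j<I$ and $\lambda_{j+1}\le\lambda_j^{2-\delta}$. Taking $i=j+1$ now gives $\lambda_j\le CL\lambda_j^{1-\delta/2}$, which is false.

So only $k_1$ is nonzero, and (5) with $i=2$ gives $|k_1|\sigma\le C_1L$. Thus the sum in (4) may be taken over
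$$k=(j,0,\dots,0),\qquad 0<|j|\le\min\big(C_1L/\sigma,\ SL/\sqrt m\big).$$

If $\sigma\ge1$, Lemma 5.1 bounds this sum by $C\tau$ plus a negligible term, and (3) gives the upper bound. If $\sigma<1$, the upper bound is Theorem 4.5(i).

The lower bound is trivial when $\sigma>C_1L$, because $\tau$ is then negligible. Otherwise $\Lambda\ge\lambda_2\ge cm^2/L^2$, so $\sqrt m/S\to0$, and the sum contains $j=\pm1$. Multiply (4) by $\mathrm e(-y_1(\rho))$, integrate over $[1,2]$ and apply Lemma 5.1. For a shift $0\le s\le1/S$, the phases that occur are
$$jy_1(\rho+s)-y_1(\rho)\qquad\text{and}\qquad jy_1(-\rho-s)-y_1(\rho).$$
Except for $j=1$ in the first and $j=-1$ in the second, their derivatives have modulus at least $c|j|\sqrt m$, and their second derivatives are $O(|j|)$. Integration by parts shows that these terms contribute $O(\tau m^{-1/2})$ in total. The remainders in Lemma 5.1 contribute $O(\tau m^{-1/5}\log m)$. In the two exceptional terms, the shift changes the phase by $o(1)$. Therefore
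$$\int_1^2(\bar F-\bar G^*)\,\mathrm e(-y_1(\rho))\,d\rho=\frac{\tau}{2\pi\mathrm i}\Big\{\int_1^2\varphi(\rho)\big[1+\mathrm e(-2m-\rho^2/3)\big]d\rho+o(1)\Big\}+O(m^{-2}).$$
The real part of the integral in braces is a positive, continuous, periodic function of $m$, so it is bounded away from zero. By (3), the left side has modulus at most $\mathrm{err}^*$. This proves the lower bound. The last two claims follow from the two bounds and Theorem 4.5(i). ∎

When $\Lambda<m^{3/2+2\delta}$, the theorem need not determine the order of the error, which can then depend on arithmetic. In the crab model this happens when $a$ and $b$ are comparable.

**Lemma 5.3.** In the crab model with $b/a$ a fixed rational number, $\liminf_{a\to\infty}\sqrt a\cdot\mathrm{err}>0$.

**Theorem 5.4.** Let $\lambda=(a,b,ab)$ with $a\le b$, and let $0<\delta\le1/2$.

(i) If $b\ge a^{1+\delta}$ and $\tau_0=a^{-1/2}\exp(-2\pi^2a^2/b)$, then $\mathrm{err}\asymp a^{-1}+\tau_0$ and
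$$c\tau_0-Ca^{-2}\le\mathrm{err}^*\le C\big(\tau_0+a^{-2}+a^{-1/2+\delta}b^{-1}\big).$$

(ii) If $b/a$ is fixed and rational, then $\mathrm{err}\asymp\mathrm{err}^*\asymp a^{-1/2}$.

(iii) If $b/a$ is a fixed irrational number of finite irrationality exponent, then $\mathrm{err}\asymp a^{-1}$ and $\mathrm{err}^*=O(a^{-3/2+\delta})$.

In (ii) and (iii), the constants depend on the ratio.

*Proof.* (i) Here $d=(1,1,-1)'$ and $\sigma^2=a(a+1)/(a+b+1)$. If $a^2/b\le\log^2a$, then $\sigma^2=a^2/b+o(1)$. Otherwise both $\tau$ and $\tau_0$ are negligible. Put $\delta'=\delta/(1+\delta)$. Then $ab\le b^{2-\delta'}$, so Theorem 5.2 applies with $\delta'$ and $\Lambda=ab$. The order of $\mathrm{err}$ follows from Theorem 4.5(i).

(ii) This follows from Lemma 5.3 and Theorem 4.5(i).

(iii) Take $S=a^{3/2-\delta}$ and $\eta$ small, and let $k$ be resonant with $\|k\|\le SL$. By (5) with $i=1$, $k_3=0$. By (5) with $i=3$, $|k_1|+|k_2|\le CL$. Condition (2) with $c=(1,-1,0)'$ then gives
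$$|k_1-k_2b/a|\le CL^2a^{-1/2}.$$
For small $\eta$, this contradicts the assumption on $b/a$. So there is no such $k$, and Theorem 4.5 applies. ∎

The two-feature simulations of Klimova and Rudas (2016) have $b/a=2$ and $b/a=1$, and so fall under (ii). This does not conflict with the good agreement they observed: the lower bound in Lemma 5.3 carries a factor of at most $\exp(-2\pi^2)<3\cdot10^{-9}$.

## 6 Aitchison–Silvey independence of several features

In the model of Aitchison and Silvey (1960) for $n$ features, the cells are the non-empty subsets $i$ of $\{1,\dots,n\}$, and
$$\lambda_i=\prod_{j\in i}a_j,\qquad m=a_1\le\dots\le a_n,\qquad K=2^n-n-1.$$
The crab model is the case $n=2$. For $n\ge3$, no choice of the larger effects can spoil the rate $1/m$.

**Lemma 6.1.** Let $n=3$. For every large $m$, the model contains a vector with smallest intensity $m$ and $\mathrm{err}^*\ge cm^{-5/4}$.

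**Theorem 6.2.** For $n\ge3$, one has $\mathrm{err}\asymp1/m$ uniformly over the model. Moreover:

(i) if $n=3$, then $\mathrm{err}^*=O(m^{-5/4+\delta})$ for every $\delta>0$, and $5/4$ cannot be increased;

(ii) if $n\ge4$, then $\mathrm{err}^*=O(m^{-2})$.

*Proof.* Write $X\lesssim X'$ if $X\le CL^{C'}X'$, with $C'$ depending only on $n$. Let $M(s)$ be the number of resonant $k$ with $\|k\|\le s$. By dyadic decomposition, Theorem 4.5(ii) gives
$$\mathrm{err}^*\le C/S+CL^{C_0+1}\max_{\sqrt m\le s\le SL}M(s)\,s^{-(K+1)/2}. \tag{6}$$
Each $k$ counted by $M(s)$ satisfies $|k_i|\le s/\sqrt{\lambda_i}$. For each fixed $c$ in the row space, it also satisfies
$$\Big|\sum_ic_i\lambda_ik_i\Big|\lesssim s+\max_{c_i\ne0}\sqrt{\lambda_i}. \tag{7}$$
The bounds on $M(s)$ below are log-convex in $\log s$. So it is enough to evaluate them at $s=\sqrt m$ and $s=S$. At $s=\sqrt m$, each gives $m^{-(K+1)/4}$ in (6), up to powers of $L$.

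*Case $n\ge5$.* Take $S=m^2$. The coordinate bounds give $M(s)\le C\prod_i(1+sm^{-|i|/2})$. At $s=m^2$, the resulting exponent of $m$ in (6) is
$$\frac{3n}2+\binom n2+\frac12\binom n3-(2^n-n).$$
It equals $-9/2$ for $n=5$ and decreases with $n$.

*Case $n=4$.* Take $S=m^2$. The coordinates of $k$ are chosen in four steps.

1. The coordinate $k_{1234}$ has $\lesssim1$ values.

2. Let $l\in\{124,134,234\}$. The columns of the four triples form a basis, so some $c$ in the row space equals $1$ at $l$ and $0$ at the other triples. Singletons and pairs satisfy $\lambda_i|k_i|\le s\sqrt{a_3a_4}$. Given $k_{1234}$, (7) therefore confines $k_l$ to an interval of length $\lesssim(s\sqrt{a_3a_4}+\sqrt{\lambda_{1234}})/\lambda_l\lesssim1$.

3. Set aside the pairs $34$, $24$, and whichever of $14$ and $23$ has the larger intensity. For the singletons, the other three pairs and the triple $123$, use the coordinate bounds.

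4. The columns of the three pairs set aside are independent, and each of these pairs has $\lambda_l\ge\max(m^2,\sqrt{\lambda_{1234}})$. Apply (7) with $c$ equal to $1$ at one of them and $0$ at the other two. Given the coordinates already chosen, this leaves $\lesssim1$ values for each.

Hence
$$M(s)\lesssim(s/\sqrt m)^4(1+s/m)^3(1+s/m^{3/2}).$$
As $(K+1)/2=6$, the exponents at the two ends are $-3$ and $-5/2$. Taking $\eta$ small proves (ii).

*Case $n=3$.* Take $S=m^{5/4}$, so that $k_{123}=0$. The third row of $\mathbf A$ minus the first is supported on the cells $1,3,12,23$. By (7), once the other coordinates are given, $k_3$ has $\lesssim1+s/a_3$ values.

If $a_3\ge m^{3/2}$, then $k_3$ has $\lesssim1$ values. By the coordinate bounds, so do $k_{13}$ and $k_{23}$, while $k_{12}$ has $\lesssim1+s/m$.

If $a_3<m^{3/2}$, use the fact that the columns of the three pairs form a basis. For each pair $l$, (7) gives
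$$\lambda_l|k_l|\lesssim s\sqrt{a_3}+\sqrt{a_1a_2a_3}\lesssim a_1a_2 .$$
So the pairs have $\lesssim1$ values, while $k_3$ has $\lesssim1+s/m$.

In both cases $M(s)\lesssim(s/\sqrt m)^2(1+s/m)$. As $(K+1)/2=5/2$, the exponents at the two ends are $-5/4$ and $-11/8$. This and Lemma 6.1 prove (i). The order of $\mathrm{err}$ follows from Theorem 4.5(i). ∎

## Appendix

**Proof of Lemma 4.1**

The space $\mathcal U$ is the image of the row space under $\Delta[\lambda^{1/2}]$, and $\mathcal R=\Delta[\lambda^{-1/2}]\mathrm{Ker}(\mathbf A)$. For small $v\in\mathcal U$ and $w\in\mathcal R$, put
$$n_i=\exp(\varepsilon_iv_i),\qquad\mu_i=\lambda_in_i,\qquad y_i=\lambda_i(n_i+\varepsilon_iw_i).$$
Then $\mu$ is in the model and $\mathbf A(y-\mu)=0$, so $\mu$ is the MLE. Further,
$$tz_i=\frac{n_i-1}{\varepsilon_i}+w_i,\qquad 2\mathcal B(y,\mu)=m\sum_i\frac{w_i^2}{n_i}\,q\Big(\frac{\varepsilon_iw_i}{n_i}\Big),\qquad2\mathcal B(\mu,\lambda)=m\sum_iv_i^2\,\tilde q(\varepsilon_iv_i).$$
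Here $q(x)=2\{(1+x)\log(1+x)-x\}/x^2$ and $\tilde q(x)=2\{(x-1)\exp(x)+1\}/x^2$ are analytic at $0$, with value $1$. Define
$$tr=\big(\mathbf H+\mathbf P\Delta[q(\varepsilon w/n)/n]\mathbf P\big)^{1/2}w,\qquad tu=\big(\mathbf P+\mathbf H\Delta[\tilde q(\varepsilon v)]\mathbf H\big)^{1/2}v .$$
Both matrices are close to $\mathbf I$ and commute with $\mathbf P$. Hence $r\in\mathcal R$, $u\in\mathcal U$, $|r|^2=2\mathcal B(y,\mu)$ and $|u|^2=2\mathcal B(\mu,\lambda)$. Since $(y-\mu)'\log(\mu/\lambda)=0$, the two divergences add up to $\mathcal B(y,\lambda)$.

The maps from $v+w$ to $tz$ and to $t\xi$ are tangent to the identity at $0$. They depend on $\lambda$ only through $(\varepsilon,\mathbf P)$, and are jointly analytic in their argument and these parameters, including at $\varepsilon_i=0$. The parameters lie in a compact set. The inverse function theorem gives $\Psi$ and its regularity, proving (i).

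Let $\varsigma(y)=1/(12y)+O(y^{-3})$ be the remainder in Stirling's formula for $\log\Gamma(y+1)$. Its derivatives satisfy $\varsigma^{(j)}(y)=O(y^{-1-j})$. Then (ii) holds with
$$W=W_0\exp\Big(-\sum_i\varsigma(y_i)\Big)=W_0-t^2W_1+O(t^4),\qquad W_0=\det\Psi'\prod_i(1+\varepsilon_i\Psi_i)^{-1/2}, \tag{8}$$
where $W_1$ is regular and $W_0(0)=1$.

The ratio $\ell_i/\lambda_i$ is analytic in the same variables, and it equals $1$ when $\varepsilon_i=0$ or $\xi=0$. This gives (iii).

Finally, $\mu$ minimizes the divergence, so $\partial B/\partial y_i=2\log(y_i/\mu_i)$. As $\ell_i\log(y_i/\mu_i)=y_i-\mu_i$, one obtains $V_cB=2c'(y-\mu)=0$. ∎

**Proof of Lemma 4.2**

By Poisson tail bounds, $|z|\le\sqrt L/2$ outside an event of negligible probability, and then $\chi=1$. So, up to a negligible term, $\bar F(\rho)$ is the sum over $\mathbb Z^I$ of the smooth, compactly supported function $\chi f\,\psi(S(|r|-\rho))$. Poisson summation turns this sum into $\sum_k\bar F_k$.

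In the variable $z$, the term $\bar F_k$ is a Fourier transform at a frequency of length $2\pi\|k\|$. Since $\rho\ge1/S$, the derivatives of order $N$ of the transformed function are bounded by
$$C(1+|\xi|)^N\varphi(\xi)\big(1+S^N\,\mathbb 1\{\rho\le|r|\le\rho+1/S\}\big).$$
The integral of this bound is $O(S^{N-1})$. Integrating by parts $N$ times completes the proof. ∎

**Proof of Lemma 4.3**

By (8), on the support of $\chi$,
$$W(t\xi)=1+tp_1(\xi)+t^2\{p_2(\xi)-W_1(0)\}+t^3p_3(\xi)+O\big(t^4(1+|\xi|^4)\big).$$
Here $p_1$ and $p_3$ are odd polynomials, and $p_2$ is the quadratic Taylor term of $W_0$. The odd terms integrate to zero, and removing $\chi$ has a negligible effect. Integration over $u$ and over the spheres in $\mathcal R$ gives
$$F_0(\rho)=\int_0^{\rho^2}\{1+t^2(c_0+c_1x)\}\,dG_K(x)+O(t^4),$$
where $Kc_1=\mathbb E\,p_2(Z)$ and $Z\sim\mathcal N(0,\mathbf P)$.

Lemma 4.2 with $S=1$ and $\rho=2\sqrt L$ shows that $F_0(\infty)-1$ is negligible. Hence $c_0=-Kc_1+O(t^2)$. Because $\int_0^x(s-K)\,dG_K(s)=-2xG_K'(x)$, the first expansion will follow from $\beta=2t^2\,\mathbb E\,p_2(Z)$.

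On $u=0$ one has $v=0$ and $z\in\mathcal R$, and $\det\Psi'$ is the Jacobian of the map $r\mapsto z$ within $\mathcal R$. Thus, over corresponding neighbourhoods of the origin in $\mathcal R$,
$$\int\varphi(r)W_0(tr)\,dr=(2\pi)^{-K/2}\int\exp\Big(-\frac12\sum_iz_i^2q(t\varepsilon_iz_i)\Big)\prod_i(1+t\varepsilon_iz_i)^{-1/2}\,dz .$$
For fixed $(\varepsilon,\mathbf P)$, this holds for all small $t$. Comparing the terms in $t^2$ gives $t^2\,\mathbb E\,p_2(Z)=\mathbb E(Q_2+Q_1^2/2)$, where
$$Q_1=\sum_i\frac{(Z_i^3-3P_{ii}Z_i)/6-h_iZ_i/2}{\sqrt{\lambda_i}},\qquad Q_2=\sum_i\frac{Z_i^2/4-Z_i^4/12}{\lambda_i}.$$
By the orthogonality of Hermite polynomials, $\mathbb EQ_1^2$ is the sum of the last two terms of (1), and $2\,\mathbb EQ_2$ is the first. This proves the first expansion. The second follows by Taylor's formula, since $\beta=O(1/m)$.

It remains to bound $\beta$ from below. The matrices $(P_{ij})$ and $(P_{ij}^3)$ are positive semidefinite, so all three terms of (1) are non-negative. Choose $d\in\mathrm{Ker}(\mathbf A)$ with $d_1\ne0$. Then
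$$P_{11}\ge\frac{d_1^2/\lambda_1}{\sum_id_i^2/\lambda_i}\ge \frac{d_1^2}{|d|^2}.$$
If $h_1\ge1/4$, the first term of (1) is at least $c/m$. If $h_1<1/4$, then $\sum_{j\ne1}P_{1j}^2=P_{11}h_1<1/4$, and the Cauchy–Schwarz inequality gives
$$\sum_{i,j}\frac{P_{ij}^3}{\sqrt{\lambda_i\lambda_j}}\ge\Big(\sum_j\frac{P_{1j}^3}{\sqrt{\lambda_j}}\Big)^2\ge\frac1m\Big(\frac{27}{64}-\frac18\Big)^2.\qquad∎$$

**Proof of Lemma 4.4**

(i) Choose $c$ violating (2), scaled so that $\sum_i|c_i|\sqrt{\lambda_i}(1+|k_i|)=1$. In the variable $z$, the coefficients $c_i\sqrt{\lambda_i}\,\ell_i/\lambda_i$ of $V_c$ and all their derivatives are bounded. By Lemma 4.1(iii),
$$V_c(k'y)=\sum_ic_i\lambda_ik_i+\sum_ic_ik_i\sqrt{\lambda_i}\;t^{-1}R_i(t\xi).$$
The first sum exceeds $L$ in modulus. On the support of $\chi$, the second is $O(\sqrt L)$ and has bounded derivatives. Hence $1/V_c(k'y)$ and all its derivatives are $O(1/L)$.

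Integrate $\bar F_k$ by parts $N$ times along $V_c$. By Lemma 4.1(iv), no derivative falls on $\psi(S(|r|-\rho))$. The remaining amplitude has derivatives bounded by a polynomial times $\varphi(\xi)$. Therefore $\bar F_k=O(L^{-N})$.

(ii) A standard estimate is used. There are $N_0$ and $\gamma>0$, depending only on $K$, with the following property. If a real function $\Phi$ on the unit ball of $\mathbb R^K$ is within $\gamma$, in the $C^{N_0}$ norm, of a linear function with unit gradient, then
$$\Big|\int_{|s|\le1}g(s)\exp(\mathrm i\Omega\Phi(s))\,ds\Big|\le C\|g\|_{C^{N_0}}\,\Omega^{-(K+1)/2}\qquad(\Omega>0). \tag{9}$$
Indeed, for $\Omega\ge1$, apply the divergence theorem $K$ times with the field $\nabla\Phi/|\nabla\Phi|^2$. This leaves a remainder $O(\Omega^{-K})$ and integrals over the sphere with factors $\Omega^{-j}$, $j\ge1$. For $K\ge2$, the restriction of $\Phi$ to the sphere has two critical points, both uniformly nondegenerate. So these integrals are $O(\Omega^{-(K-1)/2})$ by stationary phase (Hörmander, 1990, Theorems 7.7.1 and 7.7.5). For $K=1$ they are bounded.

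Put $\kappa=\Delta[\lambda^{1/2}]k$, so that $|\kappa|=\|k\|$. By (2) and the Cauchy–Schwarz inequality, $|\mathbf H\kappa|\le CL|k|\le CLt\|k\|$. Hence $|\mathbf P\kappa|\ge\|k\|/2$.

One may assume $\rho\le2\sqrt L$. For fixed $u$, substitute $r=\rho s$ in $F_k$. Up to an additive constant, the phase is $\Omega\Phi(s)$, where $\Omega=2\pi\rho|\mathbf P\kappa|$ and $\Phi$ is within $O(t\sqrt L)$ of a linear function with unit gradient. The amplitude has $C^{N_0}$ norm at most $C\rho^K(1+\rho)^{N_0}\varphi(u)$. Applying (9) and integrating over $u$ gives
$$|F_k(\rho)|\le C\rho^{(K-1)/2}(1+\rho)^{N_0}\|k\|^{-(K+1)/2}.$$
The claim follows by averaging. ∎

**Proof of Lemma 5.1**

The dependence of $y_1$ on $u$ is determined first. For $r\ne0$, the fields $V_c$ span a space of dimension $I-1$, which is therefore the whole tangent space of the level set of $B$. A derivative $\dot y$ of $y$ in a direction $\dot u\in\mathcal U$ is tangent to this level set, so $\Delta[\ell^{-1}]\dot y$ lies in the row space. Equivalently,
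$$\Delta[\lambda/\ell]\,\Psi'(t\xi)\dot u\in\mathcal U .$$
By continuity, this also holds at $r=0$.

The first coordinate of a vector in $\mathcal U$ is its inner product with the first column of $\mathbf H$. Let $\omega$ be $\sqrt m$ times this column, so that $\omega\in\mathcal U$ and $|\omega|=\sigma$. Then
$$\dot y_1=(\ell_1/\lambda_1)\,\omega'\Delta[\lambda/\ell]\,\Psi'(t\xi)\dot u .$$
Integration along the segment from $r$ to $u+r$ gives
$$y_1=y_1(r)+\omega'u+\omega'\mathbf T(t\xi)u,$$
where $\mathbf T$ is a regular matrix function with $\mathbf T(0)=0$.

Since $|j\omega|=O(L)$, Taylor's formula on the support of $\chi$ yields
$$W(t\xi)\,\mathrm e\big(j\omega'\mathbf T(t\xi)u\big)=W(0)+p(\xi)+O\big((tL^2)^N\big).$$
Here $p$ is a sum of boundedly many monomials. For some $l\ge1$, each has degree at most $2l$ and coefficient $O((tL)^l)$.

The region $|r|>\sqrt L/2$ contributes negligibly to $F_k$. On its complement, $\chi$ can be dropped from the integral of the polynomial terms at negligible cost. The integral of $\varphi(u)\,\mathrm e(j\omega'u)$ against a monomial of degree at most $2l$ is $\exp(-2\pi^2j^2\sigma^2)\,O(L^{2l})$. Thus, for any $N$,
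$$F_k(\rho)=\exp(-2\pi^2j^2\sigma^2)\int_{-\rho}^{\rho}\varphi(r)\{1+\tilde p(r)\}\,\mathrm e(jy_1(r))\,dr+O(m^{-N}),$$
where $\tilde p$ is a polynomial of bounded degree with coefficients $O(tL^3)=O(m^{-1/5})$.

Next, $y_1(r)=m+t^{-2}\Psi_1(tr)$ and $P_{11}=1-\sigma^2/m=1+O(L^2/m)$. So $y_1'=\sqrt m\,(1+O(m^{-1/5}))$, while $y_1''$ and $y_1'''$ are bounded. Two integrations by parts give the stated formula.

Finally, on $u=0$ write $z=\zeta o$, where $o$ is the positively oriented unit vector of $\mathcal R$. For bounded $r$,
$$r^2=\zeta^2-\frac t3\zeta^3\sum_i\varepsilon_io_i^3+O(t^2\zeta^4),$$
and hence
$$y_1(r)=m+\sqrt m\,o_1r+\frac{r^2}6\,o_1\sum_i\varepsilon_io_i^3+O(t).$$
Since $o_1^2=P_{11}\to1$ and $\varepsilon_1=1$, the coefficient of $r^2$ tends to $1/6$. ∎

**Proof of Lemma 5.3**

Choose fixed positive integers $k_1,k_2$ with $k_1a=k_2b=\nu$, and put $\kappa=k_1+k_2$. Write
$$\mu=\big(a\exp(s_1),\,b\exp(s_2),\,ab\exp(s_1+s_2)\big),\qquad Y=\mu+\alpha(1,1,-1),$$
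and set $U=\sqrt{a+b}\,s_1$ and $Z=\sqrt{ab}\,(s_1+s_2)$. By the construction in Lemma 4.1, $\xi=z+o_p(1)$, and $(r,U,Z)$ is an asymptotically isometric linear image of $\xi$, up to $o_p(1)$. So $(r,U,Z)$ converges to a standard normal vector.

Expansion of the divergence gives
$$r^2=\frac{\alpha^2}{\nu}\Big\{\kappa-(k_1-k_2)s_1-\frac{(k_1^2+k_2^2)\alpha}{3\nu}+O_p(1/a)\Big\}.$$
Solve this for $\alpha$ and substitute in $k_1Y_1+k_2Y_2=\nu\{\exp(s_1)+\exp(s_2)\}+\kappa\alpha$. The result is
$$k_1Y_1+k_2Y_2=2\nu+\sqrt{\kappa\nu}\,r+\gamma_0r^2+\gamma_1rU+\gamma_2U^2+\sqrt{k_1k_2}\,Z+o_p(1),$$
where
$$\gamma_0=\frac{k_1^2+k_2^2}{6\kappa},\qquad\gamma_1=\frac{\sqrt{k_1k_2}\,(k_1-k_2)}{2\kappa},\qquad\gamma_2=\frac{k_1k_2}\kappa .$$

The left side is an integer. Let $g$ be smooth with support in $[1,2]$. Integrating out $U$ and $Z$ gives
$$\mathbb E\big[g(\sqrt B)\cos(2\pi\sqrt{\kappa\nu B})\big]=2\int_1^2 g(r)\varphi(r)\,\mathrm{Re}\big\{\mathrm e(2\nu)\,C_2\exp(\zeta r^2)\big\}\,dr+o(1),$$
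with
$$C_2=\frac{\exp(-2\pi^2k_1k_2)}{\sqrt{1-4\pi\mathrm i\gamma_2}},\qquad\zeta=2\pi\mathrm i\gamma_0-\frac{2\pi^2\gamma_1^2}{1-4\pi\mathrm i\gamma_2}.$$
Here
$$\frac{\mathrm{Im}\,\zeta}{2\pi}\ge\gamma_0-\frac{\gamma_1^2}{4\gamma_2}=\gamma_0-\frac{(k_1-k_2)^2}{16\kappa}>0 .$$
So along any sequence on which $\mathrm e(2\nu)$ converges, the real part above has a limit that is not identically zero. One can then choose $g$ so that the expectation has a nonzero limit.

Under $\chi^2_1$, the same expectation tends to zero by the Riemann–Lebesgue lemma. The test function has total variation $O(\sqrt a)$. Hence $\sqrt a\cdot\mathrm{err}$ cannot tend to zero along any sequence. ∎

**Proof of Lemma 6.1**

Fix $a_1=m$ and let $a_2,a_3\to\infty$. Let $B'$ be the statistic computed from the six cells other than $\{1\}$. It is independent of $Y_1$ and converges to $\chi_3^2$ by Theorem 4.5. If $\hat a_1$ and $\hat a_1'$ are the estimates from seven and from six cells, then
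$$B'+2\mathcal B(Y_1,\hat a_1)\le B\le B'+2\mathcal B(Y_1,\hat a_1').$$
Both fits have divergence from the data at most $\mathcal B(Y,\lambda)=O_p(1)$. Their values in the cells $2$ and $12$ are therefore $\lambda_i(1+o_p(1))$. Taking the ratio shows that both estimates tend to $m$. Thus $B$ converges in law to the independent sum $B_1+\chi^2_3$, where $B_1=2\mathcal B(Y_1,m)$.

Pass to a subsequence on which $\beta\to\beta_0=O(1/m)$ and $\mathrm{err}^*\to e_0$. The law of $B_1+\chi_3^2$ is then within Kolmogorov distance $e_0+Cm^{-2}$ of
$$G_4(x)-\frac{\beta_0}4xG_4'(x)=\Big(1-\frac{\beta_0}2\Big)G_4(x)+\frac{\beta_0}2G_6(x).$$
This is the law of an independent sum $X+\chi_3^2$, where $X$ is the corresponding mixture of $\chi^2_1$ and $\chi^2_3$.

The variable $B_1$ has an atom in $[1,2]$ of mass at least $c/\sqrt m$, while $X$ has bounded density near that interval. Let $g\ge0$ be a smooth bump of height $1$ at the atom and of width $h=c'/\sqrt m$. For $c'$ small,
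$$\mathbb Eg(B_1)-\mathbb Eg(X)\ge\frac c{2\sqrt m}.$$

Put $g_1=g-4g'+4g''$ and $\tilde g(x)=\mathbb E\,g_1(x+\chi_1^2)$. Applying the identity $\mathbb E\,(g-2g')(x+\chi_2^2)=g(x)$ twice gives $\mathbb E\,\tilde g(x+\chi_3^2)=g(x)$.

The function $g_1'$ has integral zero, support of length $O(h)$ and $L^1$ norm $O(h^{-2})$. A shift of size $O(h)$ changes the $\chi^2_1$ density by $O(\sqrt h)$ in $L^1$. So $\tilde g$ has total variation $O(h^{-3/2})$. Testing the two laws against $\tilde g$ yields
$$\frac c{2\sqrt m}\le C\,(e_0+Cm^{-2})\,m^{3/4}.$$
Hence $e_0\ge c''m^{-5/4}$ for large $m$. ∎
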